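# Short proofs for dynamic probabilistic constraints by averaging decision rules

Claude

*Autonomous unpublished manuscript*

**Abstract** González Grandón, Henrion and Pérez-Aros found an affine global solution to a two-stage problem with a joint probabilistic constraint. Their theorem assumes a nondegenerate Gaussian distribution, positive cost coefficients, a probability level in $[1/2,1)$ and decision rules lying on or above the regression line. We derive it from a single chain of inequalities, obtained by averaging the distance of a feasible rule from that line. One factor in the published formula for the first-stage decision has to be corrected, and we show that the statement is false without this correction. Short proofs are also given for the other three theorems of their paper, under the original hypotheses. These concern semicontinuity and existence of solutions in the multistage model, and gradient formulae in the Gaussian two-stage model.

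**Keywords** Chance constraints · Decision rules · Jensen's inequality · Convergence in probability

**Mathematics Subject Classification** 90C15 · 49K45

## 1 Introduction

### 1.1 Overview

A probabilistic constraint asks that a system of random inequalities hold with at least a prescribed probability. The notion goes back to Charnes et al. [2], and its classical theory is presented by Prékopa [7]. When decisions alternate with observations, later decisions become functions of the data seen so far. Such dynamic constraints were treated by discretizing the decision rules in [1] and by means of linear decision rules in [4].

General rules were studied by González Grandón, Henrion and Pérez-Aros [3]. Their paper contains four theorems and culminates in Theorem 4, which solves a Gaussian two-stage problem over a class of Borel measurable rules. We regard this as the main theorem, and our chief aim is to simplify its proof. Since [3] does not itself single out one result, we prove the other three theorems as well and keep their numbering. We know of no proofs of these theorems other than the original ones.

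The proof of Theorem 4 in [3] takes several pages. It starts from a candidate suggested by necessary optimality conditions and verifies its optimality for an inner problem by comparing double integrals. It then computes the inner optimal value and excludes small first-stage decisions by a separate argument. We start instead from an arbitrary feasible rule and average it. The resulting chain (11) yields at once the admissible first-stage decisions, the best rule and its optimality.

Two ingredients are taken from [3]: the decorrelation of the Gaussian vector, and the concavity of the normal distribution function on the positive half-line. In [3], concavity enters through the tangent at the candidate. Here it enters through Jensen's inequality, which needs no candidate. The formula for the reduced objective in [3] lacks a factor, so we prove the theorem with this factor restored. Example 1 shows that the correction is necessary.

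For semicontinuity we work with convergence in probability, which makes the Rellich–Kondrachov theorem and the diagonal argument of [3] unnecessary. The approximation by means over balls used for this purpose is classical and goes back to Kolmogorov's compactness criterion (see [5]). The subsequent use of Fatou's lemma is standard for static constraints (e.g., [6, Proposition 11]).

Sect. 2 deals with the multistage model and Sect. 3 with the Gaussian two-stage model. No result of [3] is used. The complete proof of the main theorem consists of Lemma 2 and the lines following Theorem 4.

### 1.2 The setting

For $T\ge2$ and $1\le q<\infty$, consider the decision spaces
$$\mathcal X:=\mathbb R\times\prod_{j=1}^{T-1}L^q(\mathbb R^j),\qquad \mathcal X^1:=\mathbb R\times\prod_{j=1}^{T-1}W^{1,q}(\mathbb R^j).$$
Throughout, $\xi$ is a random vector in $\mathbb R^T$ with a density, and $h_1,\dots,h_k:\mathbb R^T\times\mathbb R^T\to\mathbb R$ are Borel measurable. Write $H:=\max_i h_i$ and
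$$[x](z):=\bigl(x_1,\,x_2(z_1),\dots,x_T(z_1,\dots,z_{T-1})\bigr).$$
The probability function is
$$\varphi(x):=\mathbb P\bigl(H([x](\xi),\xi)\le0\bigr).\tag{1}$$
We use Borel representatives of the rules. Their choice does not affect (1), because every subvector of $\xi$ has a density. The indicator function of a set $A$ is denoted by $\chi_A$.

### 1.3 A guiding example

Suppose that supplies $x_1$ and $x_2(\xi_1)$ have to cover two successive, jointly Gaussian demands $\xi_1$ and $\xi_2$. The second supply can be written as the forecast of $\xi_2$ given $\xi_1$, plus a nonnegative safety margin which may depend on $\xi_1$. Expected cost is linear in this margin, while reliability is concave in it. Replacing the margin by its mean over the event $\xi_1\le x_1$ therefore leaves the cost on that event unchanged and does not lower the reliability. Sect. 3.3 makes this argument precise.

## 2 Structural properties of the multistage model

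Both modes of convergence considered in [3] imply convergence in probability of the realized decisions.

**Lemma 1** *Let $\eta$ be a random vector in $\mathbb R^d$ with a density $\rho$. If $w_n\to0$ strongly in $L^q(\mathbb R^d)$ or weakly in $W^{1,q}(\mathbb R^d)$, then $w_n(\eta)\to0$ in probability.*

*Proof* For $w\in L^q(\mathbb R^d)$ and $\delta,K>0$, Markov's inequality on the set $\{\rho\le K\}$ gives
$$\mathbb P(|w(\eta)|>\delta)\le\mathbb P(\rho(\eta)>K)+K\delta^{-q}\|w\|_q^q.\tag{2}$$
In the case of strong convergence, take $w=w_n$, let $n\to\infty$ and then $K\to\infty$.

In the case of weak convergence, $B:=\sup_n\|\nabla w_n\|_q$ is finite. Let $w_n^\varepsilon(z)$ be the mean of $w_n$ over the ball with center $z$ and radius $\varepsilon$. This mean is a continuous linear functional of $w_n$. Hence, for fixed $\varepsilon$, we have $w_n^\varepsilon\to0$ pointwise, and so $w_n^\varepsilon(\eta)\to0$ in probability.

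Recall that $\|w(\cdot+y)-w\|_q\le|y|\,\|\nabla w\|_q$ on $W^{1,q}(\mathbb R^d)$. For smooth $w$ this follows from Minkowski's inequality applied to $\int_0^1y\cdot\nabla w(\cdot+sy)\,ds$, and it extends by density. Averaging over $|y|\le\varepsilon$ gives $\|w_n-w_n^\varepsilon\|_q\le\varepsilon B$. By (2) with $w=w_n-w_n^\varepsilon$,
$$\limsup_n\mathbb P(|w_n(\eta)|>2\delta)\le\mathbb P(\rho(\eta)>K)+K(\varepsilon B/\delta)^q.$$
Let $\varepsilon\to0$ and then $K\to\infty$. □

**Theorem 1** *Let $x^{(n)}\to x$ strongly in $\mathcal X$ or weakly in $\mathcal X^1$.*

1. *If the $h_i$ are lower semicontinuous in their first argument, then $\limsup_n\varphi(x^{(n)})\le\varphi(x)$.*
2. *If the $h_i$ are upper semicontinuous in their first argument and the sets $\{z\mid h_i([x](z),z)=0\}$ have Lebesgue measure zero, then $\liminf_n\varphi(x^{(n)})\ge\varphi(x)$.*

*Proof* Pass to a subsequence along which $\varphi(x^{(n)})$ converges to the upper or lower limit in question. By Lemma 1, applied to each component, $[x^{(n)}](\xi)\to[x](\xi)$ in probability. After passing to a further subsequence, the convergence is almost sure. Put $Y_n:=H([x^{(n)}](\xi),\xi)$ and $Y:=H([x](\xi),\xi)$. As a finite maximum, $H$ inherits either kind of semicontinuity from the $h_i$.

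In the first case, $\liminf_nY_n\ge Y$ and hence $\chi_{\{Y>0\}}\le\liminf_n\chi_{\{Y_n>0\}}$ almost surely. Fatou's lemma gives $\mathbb P(Y>0)\le\liminf_n\mathbb P(Y_n>0)$, and the claim follows by taking complements.

In the second case, $\mathbb P(Y=0)=0$, and the same argument applied to $-Y_n$ and $-Y$ gives
$$\varphi(x)=\mathbb P(Y<0)\le\liminf_n\mathbb P(Y_n<0)\le\liminf_n\varphi(x^{(n)}).\qquad\square$$

Existence of solutions follows by the direct method, as it does in [3].

**Theorem 2** *Let $1<q<\infty$, let $C\subseteq\mathcal X^1$ be closed, bounded and convex, and let $J$ be weakly sequentially lower semicontinuous on $\mathcal X^1$. Suppose that the $h_i$ are lower semicontinuous in their first argument. Then $J$ attains its minimum on $\{x\in C\mid\varphi(x)\ge p\}$ whenever this set is nonempty.*

*Proof* Since $\mathcal X^1$ is reflexive and $C$ is bounded, some minimizing sequence has a weak limit $x$. Closed convex sets are weakly closed, so $x\in C$. Theorem 1 gives $\varphi(x)\ge p$, and the semicontinuity of $J$ shows that $x$ is optimal. □

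## 3 The Gaussian two-stage model

From now on, $\xi\sim\mathcal N(\mu,\Sigma)$ is bivariate with $\Sigma$ positive definite, and
$$\varphi(x)=\mathbb P\bigl(\xi_1\le x_1,\ \xi_2\le x_2(\xi_1)\bigr).$$
Let $g$ and $F$ be the density and the distribution function of $\xi_1$, and let $\Phi$ be the standard normal distribution function. Put
$$a:=\frac{\Sigma_{12}}{\Sigma_{11}},\qquad m(r):=\mu_2+a(r-\mu_1),\qquad\sigma:=\sqrt{\Sigma_{22}-\frac{\Sigma_{12}^2}{\Sigma_{11}}}.$$
We write every rule as $x_2=m+\sigma u$ and call the function $u$ its *margin*.

### 3.1 A representation of the probability function

**Lemma 2** *For every $x_1\in\mathbb R$ and every Borel measurable rule $x_2$ with margin $u$,*
$$\varphi(x)=\int_{-\infty}^{x_1}\Phi(u(r))\,g(r)\,dr.\tag{3}$$

*Proof* The variable $Z:=(\xi_2-m(\xi_1))/\sigma$ is standard normal. It is jointly Gaussian and uncorrelated with $\xi_1$, hence independent of $\xi_1$. Since $\varphi(x)=\mathbb P(\xi_1\le x_1,\ Z\le u(\xi_1))$, Fubini's theorem gives (3). □

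### 3.2 Lipschitz continuity and differentiability

The regularity of $\varphi$ can be read off from (3).

**Theorem 3** *The function $\varphi$ is Lipschitz continuous on $\mathbb R\times L^2(\mathbb R)$. Its partial Fréchet derivative with respect to $x_2$ exists everywhere, depends continuously on $x$, and equals*
$$\nabla_{x_2}\varphi(x)=g_\xi(\cdot,x_2(\cdot))\,\chi_{(-\infty,x_1]},\tag{4}$$
*where $g_\xi$ is the density of $\mathcal N(\mu,\Sigma)$. If $x_2$ is continuous, then $\varphi(\cdot,x_2)$ is continuously differentiable, with*
$$\frac{\partial\varphi}{\partial x_1}(x)=g(x_1)\,\Phi\Bigl(\frac{x_2(x_1)-m(x_1)}{\sigma}\Bigr).\tag{5}$$

*Proof* The functions $\Phi$, $\Phi'$ and $|\Phi''|$ are bounded by one, and the margins of two rules $x_2,y_2$ differ by $(x_2-y_2)/\sigma$. Lipschitz continuity thus follows from (3) and the Cauchy–Schwarz inequality:
$$|\varphi(x)-\varphi(y)|\le\|g\|_\infty|x_1-y_1|+\sigma^{-1}\|g\|_2\|x_2-y_2\|_2.$$
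By the independence of $\xi_1$ and $Z$, we have $g_\xi(r,s)=\sigma^{-1}\Phi'\bigl((s-m(r))/\sigma\bigr)g(r)$. The right-hand side of (4) is therefore $G(x):=\sigma^{-1}\Phi'(u)\,g\,\chi_{(-\infty,x_1]}$, which belongs to $L^2(\mathbb R)$. Taylor's formula under the integral (3) gives
$$|\varphi(x_1,x_2+w)-\varphi(x)-\langle G(x),w\rangle|\le\tfrac12\sigma^{-2}\|g\|_\infty\|w\|_2^2\qquad(w\in L^2(\mathbb R)).$$
This proves (4). The derivative is continuous because
$$\|G(x)-G(y)\|_2\le\|g\|_\infty\bigl(\sigma^{-1}|x_1-y_1|^{1/2}+\sigma^{-2}\|x_2-y_2\|_2\bigr).$$
If $x_2$ is continuous, then so is the integrand in (3), and the last assertion is the fundamental theorem of calculus. □

Written out, (4) and (5) are formulae (31) and (32) of [3], where the letter $r$ in (32) stands for the first-stage decision.

### 3.3 Global solutions

Given $c_1,c_2>0$, define the cost
$$J(x):=c_1x_1+c_2\,\mathbb E\bigl[x_2(\xi_1)\chi_{(-\infty,x_1]}(\xi_1)\bigr].\tag{6}$$
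Problem (38) of [3] reads
$$\min\{J(x)\mid x_1\in\mathbb R,\ \ x_2:\mathbb R\to\mathbb R\text{ Borel measurable},\ \ x_2\ge m,\ \ \varphi(x)\ge p\}.\tag{7}$$
The constraint $x_2\ge m$ says that the margin is nonnegative. It also ensures that (6) is well defined, possibly with the value $+\infty$.

Let $t_0:=F^{-1}(p)=\mu_1+\sqrt{\Sigma_{11}}\,\Phi^{-1}(p)$. For $t>t_0$, put
$$\kappa(t):=\Phi^{-1}\Bigl(\frac p{F(t)}\Bigr),\qquad f(t):=\int_{-\infty}^t\bigl(m(r)+\sigma\kappa(t)\bigr)g(r)\,dr,\qquad V(t):=c_1t+c_2f(t).\tag{8}$$
The result in [3] is stated in terms of the functions
$$\alpha(t):=\sigma\kappa(t)+\mu_2-a\mu_1,\qquad\beta(t):=\mathbb E[\xi_1\mid\xi_1\le t]=\mu_1-\Sigma_{11}\frac{g(t)}{F(t)},\tag{9}$$
where the last equality comes from $(r-\mu_1)g(r)=-\Sigma_{11}g'(r)$. In this notation,
$$m(r)+\sigma\kappa(t)=ar+\alpha(t),\qquad f(t)=\bigl(a\beta(t)+\alpha(t)\bigr)F(t).\tag{10}$$

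**Theorem 4** *Let $p\in[1/2,1)$, and let $x_1^*$ minimize $V$ over $(t_0,\infty)$. Then $x_1^*$ and the affine rule*
$$x_2^*(r):=m(r)+\sigma\kappa(x_1^*)=\frac{\Sigma_{12}}{\Sigma_{11}}\,r+\alpha(x_1^*)$$
*form a global solution of (7).*

*Proof* The pair $x^*=(x_1^*,x_2^*)$ has cost $V(x_1^*)$. It is feasible, because $p\ge1/2$ implies $\kappa>0$, and (3) gives $\varphi(x^*)=p$.

Let $x=(t,m+\sigma u)$ be any feasible pair with finite cost. Then $u\ge0$, and the mean margin $\bar u:=\mathbb E[u(\xi_1)\mid\xi_1\le t]$ is finite. Since $\Phi''(s)=-s\Phi'(s)$, the function $\Phi$ is strictly concave on $[0,\infty)$. By (3) and Jensen's inequality,
$$\frac p{F(t)}\ \le\ \mathbb E\bigl[\Phi(u(\xi_1))\mid\xi_1\le t\bigr]\ \le\ \Phi(\bar u)\ <\ 1.\tag{11}$$
Hence $t>t_0$ and $\bar u\ge\kappa(t)$, so that
$$J(x)=V(t)+c_2\sigma F(t)\bigl(\bar u-\kappa(t)\bigr)\ \ge\ V(t)\ \ge\ V(x_1^*).\tag{12}$$
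□

We add two facts which are not part of the theorem in [3]: the minimizer $x_1^*$ exists, and there are essentially no other solutions.

**Corollary 1** *Let $p\in[1/2,1)$. Then $V$ tends to $+\infty$ at both ends of $(t_0,\infty)$ and attains its minimum. If $x$ is any global solution of (7), then $x_1$ minimizes $V$, and $x_2=m+\sigma\kappa(x_1)$ almost everywhere on $(-\infty,x_1]$.*

*Proof* The function $V$ is continuous, and
$$V(t)\ge c_1t+c_2\sigma p\,\kappa(t)-c_2\,\mathbb E|m(\xi_1)|.$$
Since $\kappa>0$ and $\kappa(t)\to\infty$ as $t\downarrow t_0$, the first assertion follows.

For a global solution $x=(t,m+\sigma u)$, equality holds throughout (12). Thus $t$ minimizes $V$ and $\bar u=\kappa(t)$, which forces equality in Jensen's inequality in (11). By strict concavity, $u(\xi_1)=\bar u$ almost surely on $\{\xi_1\le t\}$. As $g>0$, this is the second assertion. □

In [3, Theorem 4], the place of $f$ is taken by
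$$\tilde f(t):=a\beta(t)+\alpha(t)F(t).$$
The difference from (10) arises where the proof in [3] replaces $\mathbb E[\xi_1\chi_{(-\infty,t]}(\xi_1)]=\beta(t)F(t)$ by the conditional mean $\beta(t)$. The two functions agree if $\Sigma_{12}=0$. In general, however, the theorem does not hold with $\tilde f$.

**Example 1** Let $\mu_1=0$, $\Sigma_{11}=1$, $\Sigma_{12}\ne0$ and $p\in[1/2,1)$. This includes the numerical data at the end of [3, Sect. 3.5]. Then $t_0\ge0$, and
$$D(t):=\tilde f(t)-f(t)=-a\,\Phi'(t)\Bigl(\frac1{\Phi(t)}-1\Bigr).$$
On $(0,\infty)$, both $\Phi'$ and $1/\Phi-1$ are positive and bounded and have strictly negative derivatives. Hence $D$ is bounded and $D'$ has no zero on $(t_0,\infty)$.

By Corollary 1, the function $c_1t+c_2\tilde f(t)=V(t)+c_2D(t)$ tends to $+\infty$ at both ends of this interval, so it has a minimizer $\tilde t$. At any such point,
$$V'(\tilde t)=-c_2D'(\tilde t)\ne0.$$
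Thus $\tilde t$ does not minimize $V$. By Corollary 1, it is not the first-stage decision of any global solution of (7).
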